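# Causal Linear Attention Attains the Newton Rate in In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only transformers trained on in-context linear regression appear to converge across layers like a second-order method. The constructions that explain this rate have depth $O(\log\kappa+\log\log(1/\varepsilon))$ for condition number $\kappa$ and error $\varepsilon$, but they remove the causal mask. With the mask, and with width nearly linear in the dimension $d$, the best known depth is of order $\sqrt\kappa\log(1/\varepsilon)$. We close this exponential gap. We prove that: (1) causal linear attention with $\lceil\log_2 d\rceil$ heads and bilinear feed-forward layers solves ridge regression at every prefix of every prompt in depth $O(\log\kappa+\log\log(1/\varepsilon))$, which is optimal; (2) one head suffices at the cost of a factor $\log d$; and (3) for networks that act identically on all input coordinates, some dependence on $d$ is unavoidable. As $d\to\infty$, the least total number of heads in such a network equals exactly the degree of the best polynomial approximation.

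## 1 Introduction

Transformers can fit a linear model to the examples in their prompt (Garg et al., 2022). A common explanation is that the layers carry out the steps of an iterative solver (Akyürek et al., 2023; von Oswald et al., 2023a). Fu et al. (2024) found that the layers of a trained decoder-only model progress at the rate of the Newton–Schulz iteration, which is exponentially faster than gradient descent.

The theory of this phenomenon does not cover the *causal mask*. The models of Fu et al. are masked, but their construction uses full attention. Newton's iteration is fast because it repeatedly squares a matrix stored across the tokens. Under the mask, each position has its own covariance matrix, and an early token does not know the matrix that a later position needs squared. Known masked constructions of comparable width therefore apply the covariance once per layer. This leaves open whether a masked network can reach the second-order rate without copying a whole $d\times d$ matrix into each token.

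We show that it can. Our contributions are:

1. **Optimal Depth Under the Mask:** With $\lceil\log_2d\rceil$ heads, depth $\Theta(\log\kappa+\log\log(1/\varepsilon))$ is necessary and sufficient. The same weights work for all prompt lengths and all orderings of the examples, without scratch tokens or positional encodings.
2. **A Trade-off Between Heads and Depth:** With $H$ heads, depth $O(\lceil\log d/H\rceil\log\kappa+\log\log(1/\varepsilon))$ suffices. The dependence on $\kappa$ is logarithmic even for one head.
3. **The Price of the Mask:** Without the mask, the Newton rate needs a number of heads independent of $d$. With it, we prove this impossible for networks that act identically on all coordinates, and determine their exact complexity in high dimension.

There are three technical difficulties. An attention head stores a matrix that changes by rank one per token, and Newton iterates do not have this form. The inverse does, so we compress each iterate back to it. Compression amplifies errors, so the iteration converges only locally, and we reach its basin by following several regularization levels in parallel. Finally, the basin shrinks with $\kappa$. A recursion removes the resulting extra factor of $\log\kappa$.

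Section 2 reviews earlier work and Section 3 defines the problem. Section 4 introduces the framework, Section 5 presents the results, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related Work

**Second-Order In-Context Learning:** Fu et al. (2024) and Giannou et al. (2024) implement Newton–Schulz with a constant number of layers per iteration. Vladymyrov et al. (2024) prove the same rate for the GD++ scheme of von Oswald et al. (2023a). In these constructions the examples attend to one another in both directions.

**Regression Under the Causal Mask:** Ding et al. (2024) show that the gradient-descent construction, once masked, has stationary points that follow online gradient descent rather than least squares. Akyürek et al. (2023) implement one Sherman–Morrison update in constant depth and width $O(d^2)$. Von Oswald et al. (2023b) run a truncated Neumann series at every prefix, and introduce the mesa layer, which has a ridge solver built in. Later architectures evaluate such layers by conjugate gradients (von Oswald et al., 2025) or Chebyshev iteration (Peng et al., 2025), with one linear-attention pass per iteration. The table compares the bounds, omitting constants.

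| Construction | Mask | Heads | Width | Depth |
|---|---|---|---|---|
| Newton–Schulz, GD++ | none | $1$ | $d$ | $\log\kappa+\log\log\frac1\varepsilon$ |
| Chebyshev iteration | causal | $1$ | $d$ | $\sqrt\kappa\log\frac1\varepsilon$ |
| Covariance copied into each token | causal | $d$ | $d^2$ | $\log\kappa+\log\log\frac1\varepsilon$ |
| Theorem 5.1 | causal | $1$ | $d\log^*\kappa$ | $\log d\log\kappa+\log\log\frac1\varepsilon$ |
| Theorem 5.1 | causal | $\log d$ | $d(\log d+\log^*\kappa)$ | $\log\kappa+\log\log\frac1\varepsilon$ |

**Structured Matrix Computation:** Newton's iteration with compression and continuation is a known method for inverting Toeplitz-like matrices (Pan, 2001, Chapter 6). We apply that strategy to a different structure, a sequence of matrices with rank-one increments, and our compression must itself be causal. We also use the update formula of Sherman and Morrison (1950) and the sharing of residuals among shifted linear systems (Frommer and Glässner, 1998).

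**Lower Bounds:** Bounding depth by polynomial degree is standard. Roy and Karmakar (2026) give a logarithmic depth bound for another task in a similar architecture. Our bound on heads uses iterated integrals, which have been applied to state-space models by Muca Cirone et al. (2024). It also uses the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970) and the classical relation between degree and the rank of a Loewner matrix (Antoulas and Anderson, 1986).

## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms and $\circ$ for the entrywise product. For a sequence of matrices $X=(X_t)_{t=0}^T$, let $\|X\|_\infty=\max_t\|X_t\|$. Products and functions of sequences are taken separately at each $t$. The iterated logarithm is $\log^*$. Throughout, $d\ge2$, $\kappa\ge2$, $0<\varepsilon\le1/16$ and $\ell=\lceil\log_2d\rceil$. Implied constants are absolute unless stated otherwise.

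**Causal Linear Transformers:** A layer with $H$ heads updates the token states $h_1,\dots,h_T$ by

$$
h_t\leftarrow h_t+\sum_{j=1}^HO_j\sum_{s\le t}V_jh_s\,\langle K_jh_s,Q_jh_t\rangle,
\qquad
h_t\leftarrow h_t+W_0h_t+W_1(W_2h_t\circ W_3h_t).
$$

The width is the dimension of $h_t$, and the depth is the number of layers. The embedding and readout are linear. Our constructions use heads of dimension at most $d$. Arithmetic is exact.

**The Prefix Problem:** A prompt is a sequence $(x_t,q_t)_{t=1}^T$ in $\mathbb R^d\times\mathbb R^d$, of any length, normalized so that

$$
S_t:=\sum_{s\le t}x_sx_s^\top\preceq I .
$$

A network *solves the prefix problem* if, on every prompt and at every position, its output $z_t$ satisfies

$$
\big\|z_t-(I+(\kappa-1)S_t)^{-1}q_t\big\|\le\varepsilon\|q_t\|.\tag{1}
$$

The matrices being inverted have condition number at most $\kappa$. Given labels $y_s$, put $g_t=\sum_{s\le t}y_sx_s$. The ridge estimator with penalty $1/(\kappa-1)$ is

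$$
w_t=(\kappa-1)(I+(\kappa-1)S_t)^{-1}g_t,
$$

so one more head turns $z_t$ into a prediction of $\langle w_t,q_t\rangle$. A token that carries only a query has $x_t=0$.

**The Polynomial Baseline:** For $a>1$, the best uniform error of a polynomial of degree $n$ approximating $1/(a-x)$ on $[-1,1]$ is $(a-\sqrt{a^2-1})^n/(a^2-1)$. This is due to Chebyshev (see Achieser, 1956, Chapter II). After a change of variable, the best error for $1/(1+(\kappa-1)s)$ on $[0,1]$ is

$$
E_n=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^n .
$$

We define $n^*=\min\{n:E_n\le\varepsilon\}=\Theta(\sqrt\kappa\log(1/\varepsilon))$. Horner's rule solves the prefix problem with $n^*$ heads in total.

## 4 Proposed Framework

We describe networks as programs that manipulate vectors.

**Definition 4.1.** A *register* holds a vector in $\mathbb R^d$ at each position. A *vector program* starts with the registers $x$ and $q$, and with all others zero. It has two operations on registers $u,v,w$:

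$$
\text{attention: }\sum_{s\le t}u_s\langle v_s,w_t\rangle,
\qquad\qquad
\text{local product: }u_t\langle v_t,w_t\rangle .
$$

In one *round*, a program with $H$ heads performs at most $H$ operations in parallel. It then replaces each register by a linear combination of the registers and the results. The scalar coefficients do not depend on the prompt, its length or the position.

Two transformer layers simulate one round. In the first, the heads perform the attention operations and the feed-forward map computes the inner products $\langle v_t,w_t\rangle$. In the second, the feed-forward map finishes the local products, forms the linear combinations and clears the scratch space. A program with $r$ registers therefore needs width $O(d(r+H))$.

Without the mask, the Newton rate has a short vector program. Let $S=S_T$, $\vartheta=1-1/\kappa$ and $B=\vartheta(I-S)$. Then

$$
(I+(\kappa-1)S)^{-1}=\kappa^{-1}\prod_{j\ge0}\big(I+B^{2^j}\big).
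$$

If $B^k=\vartheta^kI-\sum_su_sx_s^\top$, then replacing each $u_s$ by $(B^k+\vartheta^kI)u_s$ gives the same representation of $B^{2k}$. Each factor thus costs two attention operations, and $\lceil\log_2(\kappa\ln(1/\varepsilon))\rceil$ factors suffice. Under the mask this fails, because token $s$ would have to apply a matrix that depends on later tokens.

The next two definitions describe what a masked program can store.

**Definition 4.2.** A *stream* is a pair of registers $(u,v)$ with $u_t=\omega_tv_t$ for some scalars $\omega_t\ge0$. We identify it with the positive semidefinite sequence $S_t=\sum_{s\le t}u_sv_s^\top$, where $S_0=0$. The stream is *bounded* if $\|S\|_\infty\le2$.

The input $(x,x)$ is a bounded stream. For any stream and register $w$, one attention operation computes $S_tw_t$, and subtracting a local product gives $S_{t-1}w_t$. Hence any fixed sum of products of streams can be applied to a register, at time $t$ or at time $t-1$, in $O(1)$ rounds.

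For a bounded stream $S$ and $\alpha\ge1$, let

$$
A^{\alpha}=I+\tfrac{\alpha-1}2S,\qquad R^{\alpha}=(A^{\alpha})^{-1}.
$$

Here $\alpha$ is an index, and $I\preceq A_t^\alpha\preceq\alpha I$.

**Definition 4.3.** A stream $N$ *represents $R^\alpha$ with error $\delta$* if $\|I-N-R^\alpha\|_\infty\le\delta$.

If $N$ represents $R^{2\kappa-1}$ for the input stream with error $\varepsilon$, then $z_t=q_t-N_tq_t$ satisfies (1).

## 5 Theoretical Results

We first give the construction and its consequences for regression, and then the lower bounds.

### 5.1 Newton's Rate Under the Mask

**Theorem 5.1.** For every $1\le H\le\ell$, a vector program with $H$ heads, and hence a causal linear transformer with $H$ heads, solves the prefix problem in depth

$$
O\!\left(\left\lceil\frac{\ell}{H}\right\rceil\log\kappa+\log\log\frac1\varepsilon\right).
$$

The width is $O(d(H+\log^*\kappa))$. It is $O(dH)$ whenever $\kappa\le2^{2^d}$.

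The proof is in Appendices A.1–A.3. Its basic step turns any accurate approximation of the inverse into a single stream.

**Lemma 5.2 (Compression).** Let $(u,v)$ be a bounded stream $S$. Let $G$ be a sequence of matrices with $\|G-R^\alpha\|_\infty\le\eta\le1/\alpha$. From the registers $u_t$, $G_tu_t$, $G_tv_t$ and $G_{t-1}v_t$, one round computes a stream that represents $R^\alpha$ with error $7d\alpha^2\eta$.

*Proof.* Write $c=(\alpha-1)/2$, $R=R^\alpha$ and $\xi_t=\sqrt{\omega_t}\,v_t$. Then $S_t-S_{t-1}=\xi_t\xi_t^\top$, $\|\xi_t\|^2\le2$ and $\sum_t\|\xi_t\|^2\le2d$. Let

$$
\gamma_t=1+c\,\xi_t^\top R_{t-1}\xi_t\in[1,\alpha].
$$

We have $R_{t-1}-R_t=cR_t\xi_t\xi_t^\top R_{t-1}$ and $R_{t-1}\xi_t=\gamma_tR_t\xi_t$. Since $R_0=I$, summing gives the conservation law

$$
R_t+\sum_{s\le t}c\gamma_s\,(R_s\xi_s)(R_s\xi_s)^\top=I.\tag{2}
$$

The $s$-th summand depends only on the first $s$ tokens. We substitute $G$ for $R$ in it by setting

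$$
v'_t=G_tv_t,\qquad u'_t=c\,G_tu_t+c^2\,G_tu_t\,\langle u_t,G_{t-1}v_t\rangle .
$$

With $\tilde\gamma_t=1+c\,\xi_t^\top G_{t-1}\xi_t$, this gives

$$
u'_t=c\,\omega_t\tilde\gamma_t\,v'_t,\qquad u'_tv_t'^\top=c\tilde\gamma_t(G_t\xi_t)(G_t\xi_t)^\top .
$$

Since $|\tilde\gamma_t-\gamma_t|\le\alpha\eta\le1$, we have $\tilde\gamma_t\ge0$, so $(u',v')$ is a stream. Using $\|R_t\|\le1$ and $\|G_t\|\le2$, its $t$-th increment differs from the $t$-th summand of (2) by at most

$$
c\,(4\alpha\eta+3\alpha\eta)\|\xi_t\|^2 .
$$

The sum over $t$ is at most $14cd\alpha\eta\le7d\alpha^2\eta$. ∎

Compression multiplies the error by a fixed factor, while a Newton step squares it.

**Lemma 5.3 (Causal Newton step).** Let $S$ be a bounded stream and $\Gamma\ge7d\alpha^3$. Suppose $N$ represents $R^\alpha$ with error $\delta\le1/\Gamma$. Then $O(k)$ rounds, with one head and $O(1)$ registers, produce a stream that represents $R^\alpha$ with error $\Gamma^{-1}(\Gamma\delta)^{2^k}$.

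*Proof.* Put $\tilde R=I-N$ and $G=2\tilde R-\tilde RA^\alpha\tilde R$. This is a fixed sum of products of streams, so it can be applied at times $t$ and $t-1$ in $O(1)$ rounds. Moreover,

$$
R^\alpha-G=(R^\alpha-\tilde R)A^\alpha(R^\alpha-\tilde R),
$$

so $\|G-R^\alpha\|_\infty\le\alpha\delta^2\le1/\alpha$. Lemma 5.2 gives a new stream with error $\Gamma\delta^2\le1/\Gamma$. Overwrite $N$ and repeat. ∎

*Proof sketch of Theorem 5.1.* We maintain streams for $H$ nearby values of $\alpha$. Interpolation in $\alpha$ approximates the inverses at values larger by a constant factor, gaining $H$ bits in $O(1)$ rounds. After $O(\log(d\alpha))$ bits, Lemma 5.3 applies. This reaches $\alpha=2\kappa-1$ in $O(\log\kappa)$ stages of $O(\lceil\log(d\kappa)/H\rceil)$ rounds each.

To replace $\log(d\kappa)$ by $\log d$, we use the maps $\phi_\rho(s)=\rho s/(1+(\rho-1)s)$. By (2) they send streams to streams, and composing them multiplies their parameters. A large value of $\rho$ can therefore be reached through several smaller ones, each using the previous output as its data. ∎

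**Corollary 5.4.** Suppose the tokens also carry labels $y_t$.

1. Within the bounds of Theorem 5.1, a causal linear transformer outputs $\hat y_t$ with $|\hat y_t-\langle w_t,q_t\rangle|\le\varepsilon\|w_t\|\|q_t\|$ at every position.
2. The same guarantee holds for the minimum-norm least-squares estimator $w_t^0=S_t^+g_t$, at every position where the nonzero eigenvalues of $S_t$ are at least $1/(\kappa-1)$. It takes $O(\log(d/\varepsilon))$ heads and depth $O(\log\kappa+\log\log(d/\varepsilon))$.

The proof is in Appendix A.4.

### 5.2 The Price of the Mask

The usual degree argument shows that the depth obtained with $H=\ell$ is optimal.

**Proposition 5.5.** Every linear transformer that solves the prefix problem has depth

$$
L\ge\log_6(2n^*)=\Omega\big(\log\kappa+\log\log(1/\varepsilon)\big),
$$

whatever its width and number of heads.

*Proof.* Use the one-token prompt $x_1=ae_1$, $q_1=e_1$, with $a\in[-1,1]$. Attention at most triples the degree in $a$, and the feed-forward map at most doubles it. The first output coordinate is therefore a polynomial of degree at most $6^L$ that is within $\varepsilon$ of $1/(1+(\kappa-1)a^2)$. Its even part has the same property and has degree at most $6^L/2$ in $s=a^2$. Hence $6^L/2\ge n^*$. ∎

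Taking $y_1=a$ gives the same bound for the ridge predictions of Corollary 5.4.

This argument does not involve the mask. It leaves open whether the factor $\log d$ in Theorem 5.1 could be removed, since the unmasked program of Section 4 has no dependence on $d$. For vector programs it cannot.

**Theorem 5.6.** For every $\kappa$ and $\varepsilon$ there is a $d_0$ such that, for all $d\ge d_0$, the least total number of attention operations in a vector program solving the prefix problem is exactly $n^*$. The program may use any number of rounds, registers and local products, and its coefficients may depend on $d$.

Thus in high dimension the mask raises the number of attention operations from $O(\log n^*)$ to $n^*$. In particular, vector programs of optimal depth cannot have a bounded number of heads. The proof is in Appendix A.5.

*Proof sketch.* On prompts made of many small tokens, a program applies to the query a linear combination of time-ordered integrals of the covariance. Any dependence on the time order exposes a triangular truncation, whose norm grows like $\log d$. An accurate program is bounded, so as $d\to\infty$ it must tend to a polynomial in the final covariance. Adding one token changes the state of each attention operation by rank one. A polynomial of degree $n$ has a derivative of rank $n$ in a suitable rank-one direction, so $n$ operations are needed. ∎

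**Comparisons and Limitations:** Theorem 5.1 makes no assumption on the distribution or order of the examples. It improves on masked Chebyshev iteration exponentially in its dependence on both $\kappa$ and $\varepsilon$. The feed-forward products are used only for local products. These can also be obtained as the difference of two heads with masks $s\le t$ and $s<t$.

The results concern expressive power in exact arithmetic. Some interpolation coefficients are very large, and we make no claim about floating-point behavior or about the weights found by training. We do not treat forget gates. Theorem 5.6 covers vector programs rather than arbitrary weights. It gives no useful bound on $d_0$, so it does not show that $\log d$ is the exact rate of growth.

## 6 Conclusion and Future Work

With logarithmically many heads, the causal mask costs only a constant factor in depth for in-context ridge regression. For vector programs whose size is independent of the dimension, it removes the advantage of Newton's method in total head count entirely. The main remaining question is the exact dependence on $d$ between these regimes. It would also be useful to find a numerically stable version of the construction, and to test whether trained decoders store inverse covariances in the form (2).

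## Impact Statement

This is a theoretical study of sequence models. We see no societal consequence specific to it.

## References

- Achieser, N. I. (1956). *Theory of Approximation.* Ungar.
- Akyürek, E., Schuurmans, D., Andreas, J., Ma, T., and Zhou, D. (2023). What learning algorithm is in-context learning? Investigations with linear models. *ICLR*.
- Antoulas, A. C. and Anderson, B. D. O. (1986). On the scalar rational interpolation problem. *IMA J. Math. Control Inform.* 3.
- Ding, N., Levinboim, T., Wu, J., Goodman, S., and Soricut, R. (2024). CausalLM is not optimal for in-context learning. *ICLR*.
- Frommer, A. and Glässner, U. (1998). Restarted GMRES for shifted linear systems. *SIAM J. Sci. Comput.* 19.
- Fu, D., Chen, T.-Q., Jia, R., and Sharan, V. (2024). Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*. arXiv:2310.17086.
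- Garg, S., Tsipras, D., Liang, P., and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- Giannou, A., Yang, L., Wang, T., Papailiopoulos, D., and Lee, J. D. (2024). How well can transformers emulate in-context Newton's method? arXiv preprint.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Muca Cirone, N., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. (2024). Theoretical foundations of deep selective state-space models. *NeurIPS*.
- Pan, V. Y. (2001). *Structured Matrices and Polynomials: Unified Superfast Algorithms.* Birkhäuser.
- Peng, L., et al. (2025). Gated KalmaNet: A fading memory layer through test-time ridge regression. arXiv preprint.
- Roy, A. and Karmakar, S. (2026). Executing causal structure learning with linear-attention transformers. arXiv:2610.10395.
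- Sherman, J. and Morrison, W. J. (1950). Adjustment of an inverse matrix corresponding to a change in one element of a given matrix. *Ann. Math. Statist.* 21.
- Vladymyrov, M., von Oswald, J., Sandler, M., and Ge, R. (2024). Linear transformers are versatile in-context learners. *NeurIPS*.
- von Oswald, J., et al. (2023a). Transformers learn in-context by gradient descent. *ICML*.
- von Oswald, J., et al. (2023b). Uncovering mesa-optimization algorithms in transformers. arXiv preprint.
- von Oswald, J., et al. (2025). MesaNet: Sequence modeling by locally optimal test-time training. arXiv preprint.

## A Omitted Proofs

In A.1–A.3, $S$ denotes an arbitrary bounded stream unless stated otherwise. Every subroutine leaves its input stream intact.

### A.1 Continuation in the Regularization

**Lemma A.1.** Let $\beta\ge1$, $0<\theta\le1/4$, $\bar\alpha=3\beta/2$, $\Gamma\ge7d\bar\alpha^3$ and $\Lambda=(e/\theta)^H$. Suppose we have streams representing $R^{\alpha_i}$ at the nodes

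$$
\alpha_i=\beta(1+i\theta/H),\qquad i=1,\dots,H,
$$

each with error $\delta\le\Gamma^{-3}/(56\Lambda)$. Then for any $H$ or fewer targets $\alpha\in[\beta,\bar\alpha]$, we can compute streams representing $R^\alpha$ with error $\Gamma^{-2}$. This takes $H$ heads, $O(H)$ registers and $O(\lceil\log\Gamma/H\rceil)$ rounds.

*Proof.* **Interpolation.** Let $\chi_1,\dots,\chi_H$ be the Lagrange basis polynomials of the nodes. For $\alpha\in[\beta,\bar\alpha]$,

$$
\sum_i|\chi_i(\alpha)|
\le\sum_i\frac{(\beta/2)^{H-1}}{(\beta\theta/H)^{H-1}(i-1)!\,(H-i)!}
=\frac{(H/\theta)^{H-1}}{(H-1)!}\le\Lambda .
$$

Fix $s\in[0,2]$ and put $a(\alpha)=1+(\alpha-1)s/2$. We claim that

$$
1-a(\alpha)\sum_i\frac{\chi_i(\alpha)}{a(\alpha_i)}
=\prod_i\left(1-\frac{a(\alpha)}{a(\alpha_i)}\right)
=\prod_i\frac{(\alpha_i-\alpha)s}{2a(\alpha_i)}.\tag{3}
$$

For $s=0$ all three expressions vanish. For $s>0$, the first two are polynomials in $\alpha$ of degree at most $H$. Both vanish at the nodes and equal one at the root of $a$, which proves the claim. Since $a(\alpha_i)\ge\alpha_is/2$, each factor on the right has modulus at most $|\alpha_i-\alpha|/\alpha_i\le1/2$.

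Let $P^\alpha=\sum_i\chi_i(\alpha)R^{\alpha_i}$ and $\Pi(\alpha)=\prod_i(\alpha_i-\alpha)$. Choose $\alpha_0$ maximizing $|\Pi|$ on $[\beta,\bar\alpha]$, and put

$$
W=I-A^{\alpha_0}P^{\alpha_0},\qquad\mu_\alpha=\Pi(\alpha)/\Pi(\alpha_0)\in[-1,1].
$$

By (3), $\|W\|_\infty\le2^{-H}$ and $I-A^\alpha P^\alpha=\mu_\alpha W$. Thus $P^\alpha=R^\alpha(I-\mu_\alpha W)$ has norm at most $3/2$, and

$$
P^\alpha\sum_{k<n}(\mu_\alpha W)^k=R^\alpha-R^\alpha(\mu_\alpha W)^n.\tag{4}
$$

Take $n=\lceil\log_2(2\Gamma^3)/H\rceil$, so that the last term has norm at most $\Gamma^{-3}/2$.

**Error.** Define $\tilde P^\alpha$ and $\tilde W$ by the same formulas, using the stored approximations $\tilde R^{\alpha_i}$. Their errors are at most $\Lambda\delta$ and $\bar\alpha\Lambda\delta\le1/4$, respectively. Hence $\|\tilde W\|_\infty\le3/4$, and telescoping gives

$$
\|\tilde W^k-W^k\|_\infty\le k(3/4)^{k-1}\bar\alpha\Lambda\delta .
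$$

Let $G^\alpha=\tilde P^\alpha\sum_{k<n}(\mu_\alpha\tilde W)^k$. Comparing with (4),

$$
\|G^\alpha-R^\alpha\|_\infty
\le\tfrac12\Gamma^{-3}+4\Lambda\delta+\tfrac32\cdot16\,\bar\alpha\Lambda\delta
\le\bar\alpha\Gamma^{-3}.
$$

This is at most $1/\bar\alpha$. Lemma 5.2 therefore gives error at most $7d\bar\alpha^3\Gamma^{-3}\le\Gamma^{-2}$.

**Cost.** We apply all the $G^\alpha$ to one register $w$ in $n$ phases. Phase $k$ starts with $\tilde W^kw$ and applies the $H$ sequences $\tilde R^{\alpha_i}$ to it in parallel. Linear combinations give $\mu_\alpha^k\tilde P^\alpha\tilde W^kw$ for every target, and these are added to one accumulator per target. One application of $A^{\alpha_0}$ then gives $\tilde W^{k+1}w$. Each phase takes $O(1)$ rounds, at time $t$ or $t-1$.

Compression needs three such runs, and their inputs $u$ and $v$ are common to all targets. ∎

**Lemma A.2.** Let $H\le\ell$, $\alpha\ge1$ and $\Gamma=7d(2\alpha)^3$. With $H$ heads and $O(H)$ registers, we can compute a stream representing $R^\alpha$ with error $\Gamma^{-2}$ in

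$$
O\big(\log(2H)+\log(2\alpha)\lceil\log\Gamma/H\rceil\big)
$$

rounds.

*Proof.* Let $\beta_k=(6/5)^k$, and let $K$ be the largest $k$ with $\beta_k\le\alpha$. Stage $k=0,\dots,K$ applies Lemma A.1 with $\beta=\beta_k$. We use $\theta=\Gamma^{-2}$ at stage $0$ and $\theta=1/4$ afterwards.

For $k<K$, the targets are the nodes of the next stage, which lie in $[\frac65\beta_k,\frac32\beta_k]$. For $k=K$ the only target is $\alpha$. In every stage $\bar\alpha\le2\alpha$, so the stated $\Gamma$ is large enough. Also $\Gamma\ge56$.

It remains to supply the accuracy that Lemma A.1 requires. At stage $0$, the zero stream represents each $R^{\alpha_i}$ with error at most $\alpha_i-1\le\Gamma^{-2}$. Here $\Lambda\le\Gamma^{3H}$, so error $\Gamma^{-3H-4}$ suffices. Lemma 5.3 reaches it in $O(\log(2H))$ rounds, run in parallel over the nodes.

At each later stage, the nodes arrive with error $\Gamma^{-2}$. Now $\Lambda\le16^H\le\Gamma^4$, because $2^H\le2d\le\Gamma$. Three Newton steps give the sufficient error $\Gamma^{-8}$. There are $O(\log(2\alpha))$ stages. ∎

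### A.2 Recursion over the Condition Number

For $\rho\ge2$ let $\phi_\rho(s)=\rho s/(1+(\rho-1)s)$. Direct calculation gives

$$
\phi_\rho(\phi_{\rho'}(s))=\phi_{\rho\rho'}(s),\qquad
\phi_\rho([0,2])\subseteq[0,\tfrac43],\qquad
\phi_\rho(S)=\frac{\rho}{\rho-1}\big(I-R^{2\rho-1}\big).\tag{5}
$$

For positive semidefinite $X$ and $Y$,

$$
\phi_\rho(X)-\phi_\rho(Y)=\rho\,(I+(\rho-1)X)^{-1}(X-Y)(I+(\rho-1)Y)^{-1},
$$

and hence

$$
\|\phi_\rho(X)-\phi_\rho(Y)\|\le\rho\|X-Y\|.\tag{6}
$$

A stream can be multiplied by a positive constant by scaling $u$. By (5), approximating $\phi_\rho(S)$ with error $\delta$ therefore gives a representation of $R^{2\rho-1}$ with error $\delta$. The converse holds with error $2\delta$.

Define $b_0=\max\{\ell,64\}$ and $b_{j+1}=\lfloor2^{\sqrt{b_j}}\rfloor$. Then $b_{j+1}\ge4b_j$, so $\sum_jb_j^{-1/2}\le1/4$.

**Lemma A.3.** Let $H\le\ell$, $1\le b\le b_j$ and $p\ge\ell+1$. With $H$ heads and $O(H+j)$ registers, we can compute a stream within $2^{-p}$ of $\phi_{2^b}(S)$ in $O(\lceil\ell/H\rceil b+\log p)$ rounds.

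*Proof.* Put $\alpha=2^{b+1}-1$ and $\Gamma=7d(2\alpha)^3\le2^{\ell+3b+9}$. Once $R^\alpha$ is represented with error $\Gamma^{-2}$, Lemma 5.3 and a rescaling finish the task in $O(\log p)$ rounds.

We prove by induction on $j$ that $\tau_jb+C\log_2p$ rounds suffice. Here $C$ is an absolute constant large enough for the finishing step and the base case, and

$$
\tau_0=O(\lceil\ell/H\rceil),\qquad\tau_{j+1}=\tau_j+3Cb_j^{-1/2}.
$$

This proves the bound on rounds, since $\tau_j\le\tau_0+C$ for all $j$.

For $j=0$ we have $\log\Gamma=O(\ell)$ and $\log(2H)=O(\log p)$, so Lemma A.2 applies.

Now let $b_j<b\le b_{j+1}$. Put $n=\lceil b/b_j\rceil\le2b/b_j$ and $\rho=2^{b/n}$, so that $1\le b/n\le b_j$. Starting from $S^{(0)}=S$, use the induction hypothesis $n$ times to obtain streams with

$$
\|S^{(i)}-\phi_\rho(S^{(i-1)})\|_\infty\le2^{-10b}.
$$

Each $S^{(i)}$ is bounded by (5), and $10b\ge\ell+1$, so every call is legitimate. By (5) and (6),

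$$
\|S^{(n)}-\phi_{2^b}(S)\|_\infty\le2^{-10b}\sum_{i<n}\rho^i\le2^{-9b}\le\Gamma^{-2}.
$$

The last inequality uses $b\ge\max\{\ell,64\}$. We now run the finishing step against the original stream $S$.

Since $\log_2(10b)\le4+\sqrt{b_j}\le\frac32\sqrt{b_j}$, the $n$ calls take at most

$$
\tau_jb+nC\log_2(10b)\le\big(\tau_j+3Cb_j^{-1/2}\big)b
$$

rounds, as required. Each level of the recursion keeps only its input and its current stream, so it adds $O(1)$ registers. ∎

### A.3 Proof of Theorem 5.1

Lemma A.3 has an additive cost of $\log\ell$. The next lemma avoids it when a polynomial of low degree already suffices.

**Lemma A.4.** Let $m\ge2$, let $f(s)=\sum_{k<m}f_ks^k$, and let $\eta>0$. A program with $m$ heads, $O(m)$ registers and $O(\log m)$ rounds outputs $G_tq_t$, where $\|G-f(S)\|_\infty\le\eta$.

*Proof.* We let $\tau\to0$. In the error bounds of this proof, implied constants may depend on $m$, $d$ and $f$, but not on the prompt.

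Put $\alpha_i=1+2i\tau$ for $i=1,\dots,m$. The zero stream represents $R^{\alpha_i}$ with error $O(\tau)$. After $\lceil\log_2m\rceil$ parallel Newton steps, we have approximations

$$
\tilde R^{\alpha_i}=R^{\alpha_i}+O(\tau^m)=\sum_{k<m}(-i\tau S)^k+O(\tau^m).
$$

The Vandermonde system $\sum_i\nu_i(-i\tau)^k=f_k$, for $0\le k<m$, has a solution with $\nu_i=O(\tau^{1-m})$. Hence $G=\sum_i\nu_i\tilde R^{\alpha_i}$ equals $f(S)+O(\tau)$. Fix $\tau$ small enough, and apply $G$ to $q$ in one round. ∎

*Proof of Theorem 5.1.* Let $S$ be the input stream and $m=\lceil\kappa\ln(2/\varepsilon)\rceil$. Note that $\log m=O(\log\kappa+\log\log(1/\varepsilon))$.

**Case $H\ge m$.** The polynomial

$$
f(s)=\kappa^{-1}\sum_{k<m}\big((1-1/\kappa)(1-s)\big)^k
$$

is within $(1-1/\kappa)^m\le\varepsilon/2$ of $1/(1+(\kappa-1)s)$ on $[0,1]$. Apply Lemma A.4 with $\eta=\varepsilon/2$.

**Case $H<m$.** Apply Lemma A.3 with $b=\log_2\kappa$ and $p=\max\{\ell+1,\log_2(1/\varepsilon)\}$. Rescale the result to a stream $N$ representing $R^{2\kappa-1}$ with error $\varepsilon$, and output $q_t-N_tq_t$. Since $\ell\le m\lceil\ell/H\rceil$, the term $\log p$ is within the claimed depth.

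It remains to bound the least $j$ with $b_j\ge\log_2\kappa$. Put $r_j=\sqrt{b_j}/4$. Then $r_1\ge\max\{4,\sqrt\ell/4\}$, and for $j\ge1$,

$$
r_{j+1}\ge2^{2r_j-3}\ge2^{r_j}.
$$

Hence $j=O(\log^*\kappa)$. Moreover $r_3\ge16r_1^2\ge\ell$, so $r_5\ge2^d$. Thus $j\le5$ when $\kappa\le2^{2^d}$. ∎

### A.4 Proof of Corollary 5.4

**Part 1.** Solve the prefix problem with accuracy $\varepsilon/\kappa$, which changes the depth bound by a constant factor. One more head computes

$$
\hat y_t=(\kappa-1)\sum_{s\le t}y_s\langle x_s,z_t\rangle=(\kappa-1)\langle g_t,z_t\rangle .
$$

Since $(\kappa-1)\|g_t\|\le\kappa\|w_t\|$, the error is at most $\varepsilon\|w_t\|\|q_t\|$.

**Part 2.** Let $R=R^{2\kappa-1}$, $m=\lceil\log_2(3/\varepsilon)\rceil$ and $f(r)=(\kappa-1)\sum_{k=1}^mr^k$. From $(\kappa-1)RS=I-R$ we get $f(R)S=I-R^m$, where $R^m$ now denotes the $m$-th power.

Use Lemma A.3 with $H=\ell$ to obtain a stream $N$ representing $R$ with error $\delta=\varepsilon/(3\kappa m^2)$. This stream is bounded, so $\|I-N\|_\infty\le1$ and

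$$
\|f(I-N)-f(R)\|_\infty\le\kappa m^2\delta=\varepsilon/3 .
$$

Apply Lemma A.4 to $N$, with $m+1$ heads, to compute $z_t=G_tq_t$ with $\|G-f(R)\|_\infty\le2\varepsilon/3$. Output $\hat y_t=\langle g_t,z_t\rangle$.

We have $g_t=S_tw_t^0$, so $\|g_t\|\le\|w_t^0\|$. The vector $w_t^0$ lies in the range of $S_t$, on which $R_t$ has norm at most $1/2$. The error is therefore at most

$$
(2\varepsilon/3+2^{-m})\|w_t^0\|\|q_t\|\le\varepsilon\|w_t^0\|\|q_t\|.
$$

The bounds on heads and depth follow from Lemmas A.3 and A.4. ∎

### A.5 Proof of Theorem 5.6

Horner's rule gives the upper bound. For the lower bound, suppose that programs with $m=n^*-1$ attention operations solve the prefix problem in arbitrarily large dimensions. Programs with fewer operations can be padded. A program that works in dimension $d$ works in every smaller dimension, because all registers stay in the span of the inputs.

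**Step 1: Small tokens.** Fix one such program, and number its attention operations in order of execution. Let $M_t^j=\sum_{s\le t}u_s^j(v_s^j)^\top$ be the state of operation $j$, and let $M_t=(M_t^1,\dots,M_t^m)$. The operation returns $M^j_{t-1}w^j_t$ plus a local product.

By induction over the program, every register at position $t$ is a polynomial of the form

$$
X(M_{t-1})\,x_t+Y(M_{t-1})\,q_t+\big(\text{terms of degree at least 3 in }(x_t,q_t)\big).
$$

Here $X$ and $Y$ are noncommutative polynomials in which each monomial contains each state at most once. The arguments of operation $j$ involve only the states $M^1,\dots,M^{j-1}$. On tokens with $q_t=0$, and while these states stay bounded,

$$
M_t^j-M_{t-1}^j=U_j(M_{t-1})\,x_tx_t^\top\,V_j(M_{t-1})^\top+O(\|x_t\|^4)\tag{7}
$$

for polynomials $U_j,V_j$ of this kind.

Append a last token $(0,q)$. The output there is $\Phi(M_T)q+O(\|q\|^3)$ for another such polynomial $\Phi$. Letting $q\to0$ in (1) gives

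$$
\|\Phi(M_T)-(I+(\kappa-1)S_T)^{-1}\|\le\varepsilon .
$$

Call a piecewise linear path $S(\cdot)$ of symmetric matrices on a finite interval *admissible* if it starts at $0$, has $\dot S\succeq0$, and ends at a value $\bar S\preceq I$. Divide the interval into $N$ equal parts, and write each increment as a sum of at most $d$ terms $xx^\top$. This gives a valid prompt with $\sum_t\|x_t\|^4=O(1/N)$.

By induction on $j$, the sums (7) are Riemann sums up to a vanishing error. As $N\to\infty$ they converge uniformly to the solution of the triangular system

$$
\dot M^j=U_j(M)\,\dot S\,V_j(M)^\top,\qquad M^j(0)=0.\tag{8}
$$

Let $F(S)$ be $\Phi$ evaluated at the final state. For every admissible path,

$$
\|F(S)-(I+(\kappa-1)\bar S)^{-1}\|\le\varepsilon,\qquad\text{and so}\qquad\|F(S)\|\le2.\tag{9}
$$

**Step 2: Iterated integrals.** For a permutation $\sigma$ of $\{1,\dots,k\}$, define

$$
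J_\sigma(S^1,\dots,S^k)=\int_{t_{\sigma(1)}<\dots<t_{\sigma(k)}}\dot S^1(t_1)\cdots\dot S^k(t_k)\,dt_1\cdots dt_k .
$$

Write $J_\sigma(S)=J_\sigma(S,\dots,S)$, and let the empty permutation give $I$.

Viewed as functions of the final time, the $J_\sigma(S)$ span a space closed under products, transposition and $(X,Y)\mapsto\int X\dot SY$. Indeed, transposition reverses the order of the symmetric factors, and in the other two cases the domain of integration splits into ordered simplices.

By (8) and induction, $M^j$ lies in this span with degree at most $1+2\sum_{i<j}3^{i-1}=3^{j-1}$. Therefore

$$
F(S)=\sum_{k\le3^m}\ \sum_{\sigma\in\mathfrak S_k}a_\sigma J_\sigma(S),\tag{10}
$$

with real coefficients that depend only on the program.

**Step 3: Polarization.** We claim that there is a constant $C_m$, depending only on $m$, with the following property. If $1\le k\le3^m$, and $S^1,\dots,S^k$ are admissible in dimension $n$ with $(k+1)n\le d$, then

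$$
\Big\|\sum_{\sigma\in\mathfrak S_k}a_\sigma J_\sigma(S^1,\dots,S^k)\Big\|\le C_m.\tag{11}
$$

Let $E_{ij}$ be the matrix units of size $k+1$, and consider

$$
S=\sum_{i=1}^k\big[\zeta_0(E_{ii}+E_{i+1,i+1})+\zeta_i(E_{i,i+1}+E_{i+1,i})\big]\otimes S^i .
$$

This path is admissible when $|\zeta_i|\le\zeta_0\le1/(2k)$. That region is compact and has nonempty interior in $\mathbb R^{k+1}$.

For unit vectors $y,y'$, the function $\langle y,F(S)y'\rangle$ is a polynomial in $\zeta$ of degree at most $3^m$. By (9) it is bounded by $2$ on the region. By equivalence of norms on this finite-dimensional space of polynomials, every matrix coefficient of $F(S)$ has norm at most some $C_m$.

Take block $(1,k+1)$ of the coefficient of $\zeta_1\cdots\zeta_k$. The only walk from $1$ to $k+1$ with $k$ steps between neighbors is $1,2,\dots,k+1$. This block is therefore the sum in (11), which proves the claim.

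Now take $n=1$, and let the paths $S^i$ rise from $0$ to $1$ on disjoint intervals arranged in the order $\sigma$. Then (11) gives $|a_\sigma|\le C_m$. The constant term of (10) is bounded by applying (9) to the zero path.

**Step 4: The time order cannot matter.** Let $\mathcal T(X)$ be the upper triangular part of $X$, including the diagonal. Let $K$ be the $n\times n$ matrix with entries $K_{ab}=1/(b-a)$ and zero diagonal. Hilbert's inequality states that $\|K\|\le\pi$. On the other hand,

$$
\|\mathcal T(K)\|\ge\frac{\mathbf 1^\top\mathcal T(K)\mathbf 1}{n}=\sum_{r=1}^{n-1}\frac{n-r}{nr}\ge\ln n-1 .
$$

By the singular value decomposition, $K/\pi$ is a convex combination of orthogonal matrices. So some orthogonal matrix $O$, with columns $o_1,\dots,o_n$, has $\|\mathcal T(O)\|\ge(\ln n-1)/\pi$.

Let the orders $\sigma$ and $\sigma'$ differ by exchanging two indices $i<j$ that are adjacent in time, with $i$ earlier in $\sigma$. Let every other path rise linearly from $0$ to $I$ on its own interval, in the common order. In the slot of $i$ and $j$, alternate between the two paths: raise $S^i$ by $e_1e_1^\top$, then $S^j$ by $o_1o_1^\top$, then $S^i$ by $e_2e_2^\top$, and so on.

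Only $\sigma$ and $\sigma'$ contribute to (11), and

$$
J_\sigma=\sum_{a\le b}e_ae_a^\top o_bo_b^\top=\mathcal T(O)O^\top,\qquad J_\sigma+J_{\sigma'}=I .
$$

Together with $|a_{\sigma'}|\le C_m$, this gives, for $n\ge3$,

$$
|a_\sigma-a_{\sigma'}|\le\frac{2\pi C_m}{\ln n-1}.
$$

Let $d\to\infty$ along our sequence of programs, with $n=\lfloor d/(3^m+1)\rfloor$. The finitely many coefficients are bounded, so they converge along a subsequence. Adjacent exchanges connect all permutations, so the limit of $a_\sigma$ is a number $f_k$ that depends only on the degree $k$.

Since $\sum_{\sigma\in\mathfrak S_k}J_\sigma(S)=\bar S^k$, the limit of $F(S)$ is $f(\bar S)$ for the polynomial $f(s)=\sum_kf_ks^k$. By (9) in dimension one, $f$ is within $\varepsilon$ of $1/(1+(\kappa-1)s)$ on $[0,1]$. Its degree $r$ therefore satisfies $r\ge n^*$.

**Step 5: Counting rank.** Work in dimension $r$. Take an admissible path ending at $D=\operatorname{diag}(s_1,\dots,s_r)$, with distinct $s_a\in(0,1)$. Extend it for a time $\tau$ with $\dot S=\mathbf 1\mathbf 1^\top$. For each program, (8) shows that every $dM^j/d\tau$ has rank at most one.

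In the linear computation that produces $\Phi(M)q$, the state $M^j$ multiplies exactly one vector, and the result is passed linearly to the output. The partial derivative of $\Phi$ in $M^j$ thus has the form $Z\mapsto X_jZY_j$. By the chain rule, $dF/d\tau$ at $\tau=0$ has rank at most $m$.

By (10), this derivative is linear in the coefficients $a_\sigma$, so it converges along the subsequence. Matrices of rank at most $m$ form a closed set. Hence the matrix

$$
\frac{d}{d\tau}f(D+\tau\mathbf 1\mathbf 1^\top)\Big|_{\tau=0}
=\sum_{i,j=0}^{r-1}f_{i+j+1}\,(D^i\mathbf 1)(D^j\mathbf 1)^\top
=\mathcal V\,\mathcal H\,\mathcal V^\top
$$

has rank at most $m$. Here $\mathcal V=(s_a^{\,i})$ is an invertible Vandermonde matrix, and $\mathcal H=(f_{i+j+1})_{i,j=0}^{r-1}$.

The matrix $\mathcal H$ vanishes below its antidiagonal and equals $f_r\ne0$ on it, so it is invertible too. The rank is therefore exactly $r$. This gives $n^*\le r\le m=n^*-1$, a contradiction. ∎
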